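\documentclass[10pt,twoside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title[An elementary proof for control problems with delays]{An elementary proof of de Feo's viscosity theorem for stochastic control problems with delays in the state and in the control}
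\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the discounted control of a stochastic delay equation that is linear in the state, has square integrable delay kernels in the state and in the control, and has a diffusion coefficient depending only on the control. For bounded controls, bounded continuous coefficients, a suitably continuous cost of polynomial growth and a large enough discount, de Feo proved that the value function is the unique viscosity solution, in a class of polynomial growth, of a Hamilton--Jacobi--Bellman equation on a Hilbert space. We give a self-contained proof of this theorem, under a weaker condition on the discount. A small change of the cost makes the finite horizon problem finite dimensional, and mollifying its value gives the test function needed for uniqueness. The proof uses no doubling of variables, no Crandall--Ishii lemma and no It\^o formula for test functions.
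\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the optimal control of the stochastic delay differential equation in $\R^n$
\begin{equation}\label{eq:sdde}
dy(t)=\Big[a_0y(t)+b_0(u(t))+\int_{-d}^0a_1(\xi)y(t+\xi)\,d\xi+\int_{-d}^0p_1(\xi)u(t+\xi)\,d\xi\Big]dt+\sigma_0(u(t))\,dW(t).
\end{equation}
Here $W$ is a Wiener process, the control $u$ takes values in a bounded set $U$, and the kernels $a_1,p_1$ are square integrable. Given $y(0)$ and the past of $y$ and $u$, one minimizes
\[
\E\int_0^\infty e^{-\rho t}\,l(y(t),u(t))\,dt .
\]
Building on \cite{VK,GMar}, de Feo \cite{dF} lifted \eqref{eq:sdde} to an equation
\[
dY(t)=[\cA Y(t)+f(u(t))]\,dt+\sigma(u(t))\,dW(t)
\]
in $X=\R^n\times L^2([-d,0];\R^n)$. With $\tilde\cA=\cA-\mu I$ a dissipative shift of $\cA$, the associated Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{eq:HJB}
\rho v(x)-\cp{\tilde\cA x}{Dv(x)}+H(x,Dv(x),D^2v(x))=0,\qquad x\in X .
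\end{equation}
It is fully nonlinear and degenerate, and it contains an unbounded operator. Suppose that $b_0,\sigma_0$ are bounded and continuous, that $l$ is continuous, and that $l(\cdot,u)$ has polynomial growth and is locally uniformly continuous, uniformly in $u$. The main result of \cite{dF}, Theorem 5.4 there, says that for $\rho$ above an explicit threshold the value function $V$ is the unique viscosity solution of \eqref{eq:HJB} in a class of functions of polynomial growth. Our purpose is to give a simpler proof of it; see Theorem \ref{th:main}.

The proof in \cite{dF} is the only one we know. Like the one in \cite{dFFS} for delays in the state alone, it verifies the hypotheses of the general result \cite[Theorem 3.75]{FGS}. The existence part of that result uses a general dynamic programming principle and It\^o formulas for mild solutions. The uniqueness part goes back to Lions \cite{L89} and \'Swi\k{e}ch \cite{S94}. It doubles the variables in a weaker norm adapted to $\cA$, and it uses a perturbed optimization principle and a Hilbert space version of the Crandall--Ishii lemma \cite[Theorems 3.25 and 3.27]{FGS}. That lemma rests in turn on the theorems of Alexandrov and Jensen \cite{CIL}. The recent finite horizon theory of Tang and Zhou \cite{TZ}, which has a different notion of solution, also needs a variational principle and a Crandall--Ishii lemma.

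We use none of these results. Let $S_t=e^{t\cA}$, let $P$ be a projection of large finite rank, and let $t_0<\dots<t_N$ be a fine partition of $[0,T]$. For $s\in[t_{i-1},t_i)$ we evaluate the running cost at $PS_{t_i-s}Y(s)$ in place of $Y(s)$. This changes the cost very little. However, the value of the new problem started from $x$ at time $t$ depends on $x$ only through the finitely many vectors $PS_{t_i-t}x$. An ordinary mollification in these variables turns it into an approximate subsolution that is smooth in $x$, and the definition of viscosity supersolution can be applied to it directly. This gives one inequality, Proposition \ref{prop:key}, from which both halves of uniqueness follow. Applied to a supersolution $v$, it gives $v\ge V$. Applied to the negative of a subsolution $v$, with one control value at a time, it gives $v\le V$.

Existence and the dynamic programming principle are also proved here, and no result of \cite{dF} or \cite{FGS} enters the proofs. We take for granted only textbook facts on $C_0$-semigroups, weak compactness and the stochastic integral, including the Burkholder--Davis--Gundy inequality. The argument also gives a lower threshold for $\rho$ and a larger uniqueness class.

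Several of the ideas come from earlier work. Proving uniqueness by comparing sub- and supersolutions separately with the value function is the original method of Lions \cite{L83}; see \cite{L88} for Hilbert spaces without unbounded terms. Cosso, Gozzi, Rosestolato and Russo \cite{CGRR} adapted it to path-dependent equations, using cylindrical approximations and a Borwein--Preiss principle. Producing smooth subsolutions by averaging shifted value functions is due to Krylov \cite{K97}; see also \cite{BJ}. Qiu \cite{Q} recently used shifted values to prove uniqueness for HJB equations on $\R^n$ with random coefficients. The papers \cite{CGRR,Q} are the closest to ours in method. Functions of $Pe^{t\cA}x$ are central in the partial smoothing approach of Gozzi and Masiero \cite{GM17,GM23}, and test functions transported by the semigroup appear in \cite{TZ}. Our proof of dynamic programming combines step controls, as in \cite{K80}, with a countable covering, as in \cite{BT}. What we add is the exact finite dimensional reduction described above, which lets Krylov's averaging work in spite of the unbounded operator.

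Section \ref{sec:setup} lists the assumptions, and Section \ref{sec:lift} recalls the problem in $X$. Section \ref{sec:dpp} proves the continuity of $V$ and the dynamic programming principle. Section \ref{sec:visc} proves the theorem. Section \ref{sec:appl} records what it gives for the two economic models of \cite{dF}.

\section{Setup and assumptions}\label{sec:setup}

We write $|\cdot|$ for the norm of a vector or of an operator, and $C$ for constants that may change from line to line. Fix $d>0$, a nonempty bounded measurable set $U\subset\R^p$, a matrix $a_0\in\R^{n\times n}$, and kernels $a_1\in L^2([-d,0];\R^{n\times n})$ and $p_1\in L^2([-d,0];\R^{n\times p})$. Points of $U$, and the corresponding constant controls, are denoted by $\alpha$.

An admissible control is a $U$-valued process $u$ on a complete probability space carrying an $\R^q$-valued Wiener process $W$, progressively measurable for the augmented filtration of $W$. The class of admissible controls, over all such spaces, is $\mathcal U$. The next two assumptions are those of \cite{dF}.

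\begin{assumption}\label{hp:state}
The maps $b_0\colon U\to\R^n$ and $\sigma_0\colon U\to\R^{n\times q}$ are bounded and continuous.
\end{assumption}

\begin{assumption}\label{hp:cost}
The cost $l\colon\R^n\times U\to\R$ is continuous and satisfies $|l(z,\alpha)|\le K(1+|z|^m)$ for some $K,m>0$. On every bounded set, $l(\cdot,\alpha)$ is uniformly continuous, uniformly in $\alpha\in U$.
\end{assumption}

\section{Infinite dimensional representation}\label{sec:lift}

Let $X=\R^n\times L^2([-d,0];\R^n)$, with elements $x=(x_0,x_1)$, and let $\pi x=x_0$. Set
\[
\cA x=\begin{bmatrix}a_0x_0+x_1(0)\\ a_1x_0-x_1'\end{bmatrix},\qquad
f(\alpha)=\begin{bmatrix}b_0(\alpha)\\ p_1\alpha\end{bmatrix},\qquad
\sigma(\alpha)=\begin{bmatrix}\sigma_0(\alpha)\\ 0\end{bmatrix},
\]
with $D(\cA)=\{x\in X: x_1\in W^{1,2},\ x_1(-d)=0\}$. The maps $f$ and $\sigma$ are bounded and continuous. The vectors $f(\alpha)$ and the ranges of the operators $\sigma(\alpha)$ all lie in one finite dimensional subspace of $X$.

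When $a_0=0$ and $a_1=0$, the operator $\cA$ generates the $C_0$-semigroup that shifts $x_1$ to the right and adds the outgoing integral to $x_0$. The general case is a bounded perturbation, so $\cA$ generates a $C_0$-semigroup $S_t$, and $\cA^*$ generates $S_t^*$ (see \cite{EN}). As in \cite{dF}, an integration by parts gives, for $x\in D(\cA)$,
\[
\cp{\cA x}{x}=a_0x_0\cdot x_0+x_1(0)\cdot x_0-\tfrac12|x_1(0)|^2+\cp{a_1x_0}{x_1}_{L^2}\le\mu_0|x|^2,
\]
where $\mu_0=\max\{|a_0|+1,\frac12|a_1|_{L^2}^2\}$. Fix $\mu>\mu_0$. Then $|S_t|\le e^{\mu t}$, and $\tilde\cA=\cA-\mu I$ has a bounded inverse.

The state started from $x$ at time $t$ is the mild solution
\begin{equation}\label{eq:mild}
\begin{aligned}
Y^{t,x,u}(s)&=S_{s-t}x+Z^{t,u}(s),\qquad s\ge t,\\
Z^{t,u}(s)&=\int_t^sS_{s-r}f(u(r))\,dr+\int_t^sS_{s-r}\sigma(u(r))\,dW(r).
\end{aligned}
\end{equation}
We write $Y^{x,u}=Y^{0,x,u}$. The cost functional and the value function are
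\[
J(x;u)=\E\int_0^\infty e^{-\rho s}\,l(\pi Y^{x,u}(s),u(s))\,ds,\qquad V(x)=\inf_{u\in\mathcal U}J(x;u).
\]
For suitable $x$ the process $\pi Y^{x,u}$ solves \eqref{eq:sdde} \cite[Theorem 3.2]{dF}. This explains the interest of $V$, but it plays no role in the theorem or in its proof.

\begin{assumption}\label{hp:discount}
$\rho>\mu m$.
\end{assumption}

We check in Subsection \ref{sub:uniq} that this is weaker than the condition on $\rho$ in \cite{dF}. Assumptions \ref{hp:state}, \ref{hp:cost} and \ref{hp:discount} are in force throughout Sections \ref{sec:dpp} and \ref{sec:visc}.

\section{$B$-continuity and dynamic programming}\label{sec:dpp}

\subsection{$B$-continuity of the value function}

Let $B=(\tilde\cA^{-1})^*\tilde\cA^{-1}$. A function is $B$-upper or $B$-lower semicontinuous if it has that semicontinuity along sequences with $x_j\rightharpoonup x$ and $Bx_j\to Bx$. The operator $\tilde\cA^{-1}$ maps $X$ boundedly into $\R^n\times W^{1,2}$, so $B$ is compact. Hence $B$-semicontinuity is just weak sequential semicontinuity, and we have no further use for $B$. Below, weak continuity and semicontinuity are always meant sequentially.

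\begin{lemma}\label{lem:est}
\begin{enumerate}[(i)]
\item For every $\beta>0$ there is $C$ such that, for all $s\ge t$, $x$ and $u$,
\begin{equation}\label{eq:mom}
\E|Z^{t,u}(s)|^\beta\le C\big(e^{2\mu(s-t)}-1\big)^{\beta/2},\qquad
\E|Y^{t,x,u}(s)|^\beta\le C(1+|x|^\beta)e^{\beta\mu(s-t)} .
\end{equation}
\item Let $\kappa>m$. For every $\gamma>0$ there is $C_\gamma$ such that, for all $z,z'\in\R^n$ and $\alpha\in U$,
\begin{equation}\label{eq:cost}
|l(z,\alpha)-l(z',\alpha)|\le\gamma(1+|z|^\kappa)+C_\gamma|z-z'|^\kappa .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first integral in \eqref{eq:mild} has norm at most $C(e^{\mu(s-t)}-1)\le C(e^{2\mu(s-t)}-1)^{1/2}$. For the second, apply the Burkholder--Davis--Gundy inequality with $s$ fixed. The bound on $Y$ follows.

(ii) The left side is at most $C(1+|z|^m+|z-z'|^m)$. Outside a bounded set of pairs $(z,z')$ this is at most $\gamma(|z|^\kappa+|z-z'|^\kappa)$. On that bounded set the left side is bounded, and it is at most $\gamma$ when $|z-z'|$ is small. So a large $C_\gamma$ works.
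\end{proof}

\begin{prop}\label{prop:cont}
We have $|V(x)|\le C(1+|x|^m)$, and $V$ is weakly continuous.
\end{prop}

\begin{proof}
The bound follows from \eqref{eq:mom} and $\rho>\mu m$. Take $m<\kappa<\rho/\mu$. By \eqref{eq:mild}, \eqref{eq:mom} and \eqref{eq:cost},
\[
\sup_u|J(x;u)-J(x';u)|\le C\gamma(1+|x|^\kappa)+C_\gamma\int_0^\infty e^{-\rho s}|\pi S_s(x-x')|^\kappa ds .
\]
Since $\pi S_s$ has finite rank, the integral tends to $0$ along any sequence $x'\rightharpoonup x$, by dominated convergence. Then let $\gamma\to0$.
\end{proof}

\subsection{Dynamic programming}

Call a control \emph{simple} if there are deterministic times $0=s_0<\dots<s_M<s_{M+1}=\infty$ such that on each $[s_i,s_{i+1})$ it equals a Borel function of $W|_{[0,s_i]}$ with finitely many values.

\begin{lemma}\label{lem:simple}
$V(x)$ is the infimum of $J(x;u)$ over simple controls.
\end{lemma}

\begin{proof}
Let $u\in\mathcal U$. As $U$ is separable, $u$ is a pointwise limit of controls with finitely many values. Their level sets are progressive. As in the construction of the It\^o integral, these sets can be approximated in the measure $e^{-s}ds\otimes\mathbb P$ by finite unions of sets $[s,s')\times F$, with $F$ determined by $W|_{[0,s]}$. So there are simple controls $u_j\to u$ almost everywhere. The It\^o isometry gives $Y^{x,u_j}(s)\to Y^{x,u}(s)$ in $L^2$ for each $s$. Since $l$ is continuous and \eqref{eq:mom} gives uniform integrability, $J(x;u_j)\to J(x;u)$.
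\end{proof}

The cost of a simple control is an integral against Wiener measure. From now on we therefore work on the canonical Wiener space, and \emph{all controls are simple}. We state dynamic programming for time dependent costs, because we shall use it twice.

\begin{prop}\label{prop:dpp}
Let $T\in(0,\infty]$. Let $c(s,x,\alpha)$ be Borel and continuous in $x$, with $|c(s,x,\alpha)|\le Ce^{-\rho s}(1+|x|^m)$. Let $G\colon X\to\R$ be bounded and continuous. Put
\[
I(t,x;u)=\E\Big[\int_t^Tc(s,Y^{t,x,u}(s),u(s))\,ds+G(Y^{t,x,u}(T))\Big],\qquad \cV(t,x)=\inf_uI(t,x;u),
\]
omitting $G$ if $T=\infty$. Then, for finite $r\in[t,T]$,
\begin{equation}\label{eq:dpp}
\cV(t,x)=\inf_u\E\Big[\int_t^rc(s,Y^{t,x,u}(s),u(s))\,ds+\cV(r,Y^{t,x,u}(r))\Big].
\end{equation}
If $T=\infty$ and $c(s,x,\alpha)=e^{-\rho s}l(\pi x,\alpha)$, then $\cV(r,\cdot)=e^{-\rho r}V$.
\end{prop}

\begin{proof}
Let $\mathcal U^r$ be the set of simple controls on $[r,\infty)$ that depend only on the increments of $W$ after $r$. Freezing the path $\omega=W|_{[0,r]}$ in a simple control $u$ gives a control $u^\omega\in\mathcal U^r$. For simple $u$, the stochastic integral in \eqref{eq:mild} is a finite sum of Wiener integrals multiplied by indicators. So independence of increments and Fubini's theorem give, with $Y=Y^{t,x,u}$,
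\begin{equation}\label{eq:split}
I(t,x;u)=\E\Big[\int_t^rc(s,Y(s),u(s))\,ds+I(r,Y(r);u^\omega)\Big].
\end{equation}
Taking $t=r$ shows that the infimum defining $\cV(r,\cdot)$ may be restricted to $\mathcal U^r$. The last assertion follows by a shift of time.

Each $I(r,\cdot\,;u)$ is continuous, by dominated convergence. For rational $b$, the set $\{\cV(r,\cdot)<b\}$ is the union of the open sets $\{I(r,\cdot\,;u)<b\}$, $u\in\mathcal U^r$. As $X$ is separable, countably many of them suffice. Hence $\cV(r,\cdot)=\inf_jI(r,\cdot\,;u_j)$ for a sequence $u_j\in\mathcal U^r$. In particular $\cV(r,\cdot)$ is Borel, and \eqref{eq:split} gives ``$\ge$'' in \eqref{eq:dpp}.

For the converse, follow $u$ up to time $r$, and then switch to the first of $u_1,\dots,u_M$ that minimizes $I(r,Y(r);u_j)$. This is a simple control, so by \eqref{eq:split}
\[
\cV(t,x)\le\E\Big[\int_t^rc(s,Y(s),u(s))\,ds+\min_{j\le M}I(r,Y(r);u_j)\Big].
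\]
Let $M\to\infty$ and use dominated convergence.
\end{proof}

\section{The value function as the unique viscosity solution}\label{sec:visc}

The Hamiltonian in \eqref{eq:HJB} is
\[
H(x,z,\Gamma)=-\mu\cp xz-\inf_{\alpha\in U}\Big\{\cp{f(\alpha)}z+\tfrac12\Tr\big(\sigma(\alpha)\sigma(\alpha)^*\Gamma\big)+l(\pi x,\alpha)\Big\}.
\]
We use the same notion of solution as \cite{dF}.

\begin{definition}
The class $\Phi$ consists of the weakly lower semicontinuous $\phi\in C^2(X)$ for which $\phi$, $D\phi$, $D^2\phi$ and $\cA^*D\phi$ are uniformly continuous on $X$. The class $\mathcal G$ consists of the $g\in C^2(X)$ of the form $g(x)=g_0(|x|)$, with $g_0\in C^2([0,\infty))$ nondecreasing and $g_0'(0)=0$.
\end{definition}

The class $\Phi$ does not change if a bounded operator is added to $\cA$.

\begin{definition}
Let $v\colon X\to\R$ be locally bounded. It is a viscosity subsolution of \eqref{eq:HJB} if it is weakly upper semicontinuous and, for all $\phi\in\Phi$ and $g\in\mathcal G$,
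\[
\rho v(x)-\cp x{\tilde\cA^*D\phi(x)}+H\big(x,D(\phi+g)(x),D^2(\phi+g)(x)\big)\le0
\]
at each local maximum point $x$ of $v-\phi-g$. It is a viscosity supersolution if it is weakly lower semicontinuous and, for all such $\phi$ and $g$,
\[
\rho v(x)+\cp x{\tilde\cA^*D\phi(x)}+H\big(x,-D(\phi+g)(x),-D^2(\phi+g)(x)\big)\ge0
\]
at each local minimum point $x$ of $v+\phi+g$. It is a viscosity solution if it is both.
\end{definition}

For $\alpha\in U$ put
\begin{align*}
\cL^\alpha\phi(x)&=\cp x{\cA^*D\phi(x)}+\cp{f(\alpha)}{D\phi(x)}+\tfrac12\Tr\big(\sigma(\alpha)\sigma(\alpha)^*D^2\phi(x)\big),\\
\cR^\alpha g(x)&=\mu\cp x{Dg(x)}+\cp{f(\alpha)}{Dg(x)}+\tfrac12\Tr\big(\sigma(\alpha)\sigma(\alpha)^*D^2g(x)\big).
\end{align*}
Since $\tilde\cA^*=\cA^*-\mu I$, the two inequalities of the definition read, respectively,
\begin{align}
\rho v(x)&\le\inf_{\alpha\in U}\{l(\pi x,\alpha)+\cL^\alpha\phi(x)+\cR^\alpha g(x)\},\label{eq:sub}\\
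\rho v(x)&\ge\inf_{\alpha\in U}\{l(\pi x,\alpha)-\cL^\alpha\phi(x)-\cR^\alpha g(x)\}.\label{eq:super}
\end{align}

\subsection{Existence}

The following Taylor expansion takes the place of It\^o's formula. Its dependence on the parameter $h$ is needed only in Subsection \ref{sub:key}.

\begin{lemma}\label{lem:taylor}
Let $x\in X$ and $g\in\mathcal G$. For small $h\ge0$, let $\phi_h\in C^2(X)$ be such that $D\phi_h(y)$, $D^2\phi_h(y)$ and $\cA^*D\phi_h(y)$ are continuous in $(h,y)$, and let $F_h$ be Borel with $|F_h(y)|\le C(1+|y|^m)$. Suppose that $x$ maximizes every $F_h-\phi_h-g$ over a fixed ball centered at $x$. Then, as $h\downarrow0$ and uniformly in $u$,
\[
\E F_h(Y^{x,u}(h))-F_h(x)\le\E\int_0^h\big[\cL^{u(s)}\phi_0(x)+\cR^{u(s)}g(x)\big]ds+o(h).
\]
\end{lemma}

\begin{proof}
Put $\psi_h=\phi_h+g$, $x_h=S_hx$ and $\Gamma=D^2\psi_0(x)$. Given $\varepsilon>0$, there is $C_\varepsilon$ such that, for all small $h$ and all $z\in X$,
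\begin{equation}\label{eq:taylor}
F_h(x_h+z)-F_h(x)\le\psi_h(x_h)-\psi_h(x)+\cp{D\psi_h(x_h)}z+\tfrac12\cp{\Gamma z}z+\varepsilon|z|^2+C_\varepsilon|z|^{m+3}.
\end{equation}
For $z$ in a small ball, depending on $\varepsilon$, this follows from maximality and Taylor's formula at $x_h$. Outside that ball the last term dominates all the others if $C_\varepsilon$ is large.

Take $z=Z:=Z^{0,u}(h)$ and integrate. By \eqref{eq:mom}, $\E|Z|^2=O(h)$ and $\E|Z|^{m+3}=o(h)$. The drift part of $Z$ is $O(h)$, and the stochastic part has mean zero. Moreover $S_sf(\alpha)\to f(\alpha)$ and $S_s\sigma(\alpha)\to\sigma(\alpha)$ as $s\downarrow0$, uniformly in $\alpha$, because $f$ and $\sigma$ have bounded finite dimensional ranges. With the It\^o isometry, these facts give
\[
\E\big[\cp{D\psi_h(x_h)}Z+\tfrac12\cp{\Gamma Z}Z\big]
=\E\int_0^h\big[\cp{f(u(s))}{D\psi_0(x)}+\tfrac12\Tr\big(\sigma(u(s))\sigma(u(s))^*\Gamma\big)\big]ds+o(h).
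\]
It remains to estimate $\psi_h(x_h)-\psi_h(x)$. We have $x_h-x=\cA\int_0^hS_sx\,ds$. So, for some $y_h$ on the segment from $x$ to $x_h$,
\[
\phi_h(x_h)-\phi_h(x)=\Big\langle\int_0^hS_sx\,ds,\ \cA^*D\phi_h(y_h)\Big\rangle=h\cp x{\cA^*D\phi_0(x)}+o(h).
\]
Since $|x_h|\le e^{\mu h}|x|$ and $g_0$ is nondecreasing,
\[
g(x_h)-g(x)\le g(e^{\mu h}x)-g(x)=h\mu\cp x{Dg(x)}+o(h).
\]
Insert these estimates in \eqref{eq:taylor}. As $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{prop}\label{prop:exist}
$V$ is a viscosity solution of \eqref{eq:HJB}.
\end{prop}

\begin{proof}
Proposition \ref{prop:cont} gives local boundedness and weak continuity. By Lemma \ref{lem:est},
\[
\sup_u\E|l(\pi Y^{x,u}(s),u(s))-l(\pi x,u(s))|\to0\qquad\text{as }s\downarrow0 .
\]
Hence \eqref{eq:dpp} on $[0,h]$, multiplied by $e^{\rho h}$, gives
\[
h\rho V(x)=\inf_u\Big\{\E\int_0^hl(\pi x,u(s))\,ds+\E V(Y^{x,u}(h))-V(x)\Big\}+o(h).
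\]
If $V-\phi-g$ has a local maximum at $x$, take $u\equiv\alpha$ and apply Lemma \ref{lem:taylor} with $F_h=V$ and $\phi_h=\phi$. This gives \eqref{eq:sub}. If $V+\phi+g$ has a local minimum at $x$, apply the lemma with $F_h=-V$. The expression in braces is then at least $h$ times the right side of \eqref{eq:super}, up to an error $o(h)$ uniform in $u$. This gives \eqref{eq:super}.
\end{proof}

\subsection{An inequality for supersolutions}\label{sub:key}

Fix $\kappa$ with $m<\kappa<\rho/\mu$, and set
\[
\theta=\tfrac12(\rho-\mu\kappa)>0,\qquad\chi(x)=(R^2+|x|^2)^{\kappa/2},\qquad R\ge1 .
\]
Then $\chi\in\mathcal G$, $\cp x{D\chi}\le\kappa\chi$, and $|D\chi|+|D^2\chi|\le C\chi/R$ with $C$ independent of $R$. We fix $R$ so large that
\begin{equation}\label{eq:chi}
\cR^\alpha\chi\le(\rho-\theta)\chi\qquad\text{for all }\alpha\in U .
\end{equation}
Choose an orthonormal basis $(e_j)$ of $X$ inside the dense subspace $D(\cA^*)$. Let $P_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$.

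\begin{prop}\label{prop:key}
Let $v$ be a viscosity supersolution with $|v(x)|\le C(1+|x|^k)$ for some $k\in[0,\kappa)$. Let $\delta,T>0$ and $w=v+\delta\chi$. Let $G\le w$ be a bounded Lipschitz function such that $G=G\circ P_j$ for some $j$. Then, for every $x\in X$,
\begin{equation}\label{eq:key}
w(x)\ge\inf_u\E\Big[\int_0^Te^{-\rho s}\,l(\pi Y^{x,u}(s),u(s))\,ds+e^{-\rho T}G(Y^{x,u}(T))\Big].
\end{equation}
\end{prop}

\begin{proof}
Fix $\gamma\in(0,\theta\delta)$.

\emph{Step 1: a finite dimensional problem.} Let $\varepsilon>0$. Since $\pi$ has finite rank, we can take $P=P_j$ with $j$ so large that $G=G\circ P$ and $|\pi P-\pi|\le\varepsilon$. Since $S^*_s$ is strongly continuous, we can then take $N$ so large that $|PS_s-P|\le\varepsilon$ for $s\le T/N$. Put $t_i=iT/N$. For $\zeta=(\zeta_1,\dots,\zeta_N)\in(PX)^N$, let $V_\zeta(t,x)$ be the value function of Proposition \ref{prop:dpp} for the costs
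\begin{align*}
c_\zeta(s,x,\alpha)&=e^{-\rho s}\,l\big(\pi(PS_{t_i-s}x+\zeta_i),\alpha\big),\qquad t_{i-1}\le s<t_i,\\
G_\zeta(x)&=e^{-\rho T}G(Px+\zeta_N).
\end{align*}
If $|\zeta|\le\varepsilon$, the first argument of $l$ differs from $\pi x$ by at most $2\varepsilon(1+|x|)$. By \eqref{eq:cost}, used with $\gamma/4$, and the Lipschitz property of $G$, we can fix $\varepsilon$ so small that
\begin{equation}\label{eq:err}
|c_\zeta(s,x,\alpha)-e^{-\rho s}l(\pi x,\alpha)|\le\gamma e^{-\rho s}\chi(x),\qquad
|G_\zeta-e^{-\rho T}G|\le\gamma\qquad\text{for }|\zeta|\le\varepsilon .
\end{equation}

By \eqref{eq:mild}, for $t\le s\le t_i$,
\[
PS_{t_i-s}Y^{t,x,u}(s)=PS_{t_i-t}x+PS_{t_i-s}Z^{t,u}(s).
\]
The first term on the right does not depend on $s$, so it can be absorbed in $\zeta_i$. The indices with $t_i<t$ do not enter the cost on $[t,T]$. Therefore
\begin{equation}\label{eq:reduction}
V_\zeta(t,x)=V_{\zeta+\Lambda(t)x}(t,0),\qquad\text{where }\Lambda(t)x=\big(PS_{(t_i-t)^+}x\big)_{i=1}^N .
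\end{equation}

The map $(t,\zeta)\mapsto V_\zeta(t,0)$ is continuous. Indeed, for $t\le t'\le s$ the difference $Z^{t,u}(s)-Z^{t',u}(s)=S_{s-t'}Z^{t,u}(t')$ is $O(\sqrt{t'-t})$ in every $L^\beta$, and the cost accrued on $[t,t']$ is $O(t'-t)$ for bounded $\zeta$. By \eqref{eq:cost} and the Lipschitz property of $G$, the cost of $u$ is thus continuous in $(t,\zeta)$, uniformly in $u$.

\smallskip
\emph{Step 2: mollification.} Let $\nu$ be a smooth probability density on $(PX)^N$ supported in $\{|\zeta|\le\varepsilon\}$. Using \eqref{eq:reduction}, define
\[
\psi(t,x)=\int V_\zeta(t,x)\,\nu(\zeta)\,d\zeta=\int V_\zeta(t,0)\,\nu(\zeta-\Lambda(t)x)\,d\zeta .
\]
The first formula gives $|\psi(t,x)|\le C(1+|x|^m)$. The second shows that $\psi(t,\cdot)$ is a smooth function of finitely many coordinates $\cp x{S^*_{(t_i-t)^+}e_r}$. The vectors $S^*_{(t_i-t)^+}e_r$ lie in $D(\cA^*)$ and are continuous in $t$ for the graph norm. Hence $D\psi$, $D^2\psi$ and $\cA^*D\psi$ are continuous in $(t,x)$, and $\psi$ is jointly continuous for weak convergence in $x$.

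Apply \eqref{eq:dpp} to $V_\zeta$ with a constant control $\alpha$, use \eqref{eq:err}, and integrate against $\nu$. For $t<t+h\le T$ and $Y=Y^{t,x,\alpha}$ we get
\[
\psi(t,x)\le\E\Big[\int_t^{t+h}e^{-\rho s}\big(l(\pi Y(s),\alpha)+\gamma\chi(Y(s))\big)ds+\psi(t+h,Y(t+h))\Big].
\]
The variable $Y(t+h)$ has the law of $Y^{x,\alpha}(h)$. So Lemma \ref{lem:taylor}, with $F_h=\phi_h=\psi(t+h,\cdot)$ and $g=0$, yields
\begin{equation}\label{eq:psi}
\limsup_{h\downarrow0}\frac{\psi(t,x)-\psi(t+h,x)}h\le\cL^\alpha\psi(t,x)+e^{-\rho t}\big(l(\pi x,\alpha)+\gamma\chi(x)\big)
\end{equation}
for all $t<T$, $x\in X$ and $\alpha\in U$.

\smallskip
\emph{Step 3: comparison.} The function $\psi(t,x)-e^{-\rho t}w(x)$ is weakly upper semicontinuous on $[0,T]\times X$. As $\kappa>\max\{k,m\}$, it tends to $-\infty$ when $|x|\to\infty$, uniformly in $t$. It therefore attains its maximum at some $(\bar t,\bar x)$.

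Suppose that $\bar t<T$, and put $\varphi=e^{\rho\bar t}\psi(\bar t,\cdot)$. Maximality in $t$ gives
\[
\psi(\bar t,\bar x)-\psi(\bar t+h,\bar x)\ge e^{-\rho\bar t}(1-e^{-\rho h})\,w(\bar x).
\]
Together with \eqref{eq:psi}, this implies
\[
\rho w(\bar x)\le\inf_{\alpha\in U}\{l(\pi\bar x,\alpha)+\cL^\alpha\varphi(\bar x)\}+\gamma\chi(\bar x).
\]
Maximality in $x$ says that $v-\varphi+\delta\chi$ has a minimum at $\bar x$. Near $\bar x$, the function $-\varphi$ agrees with an element of $\Phi$: multiply it by a smooth compactly supported cutoff in its finitely many coordinates. So \eqref{eq:super}, with $g=\delta\chi$, and \eqref{eq:chi} give
\[
\rho w(\bar x)\ge\inf_{\alpha\in U}\{l(\pi\bar x,\alpha)+\cL^\alpha\varphi(\bar x)\}+\theta\delta\chi(\bar x).
\]
The last two inequalities contradict $\gamma<\theta\delta$.

Thus $\bar t=T$. By \eqref{eq:err}, $\psi(T,\cdot)\le e^{-\rho T}G+\gamma\le e^{-\rho T}w+\gamma$, so the maximum is at most $\gamma$. In particular $w(x)\ge\psi(0,x)-\gamma$ for every $x$. By \eqref{eq:err} and \eqref{eq:mom}, $\psi(0,x)$ differs from the right side of \eqref{eq:key} by at most $C\gamma\chi(x)$, with $C$ independent of $\gamma$. Let $\gamma\to0$.
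\end{proof}

\subsection{Uniqueness}\label{sub:uniq}

Let $\mathcal S_\mu$ be the set of functions $v\colon X\to\R$ such that $|v(x)|\le C(1+|x|^k)$ for some $C$ and some $k\ge0$ with $\mu k<\rho$.

To state the result of \cite{dF}, let $C_*$ be a constant such that $|\mu x+f(\alpha)|\le C_*(1+|x|)$ and the Hilbert--Schmidt norm of $\sigma(\alpha)$ is at most $C_*$, for all $x$ and $\alpha$. Put
\[
\lambda(k)=C_*k+\tfrac12C_*^2\,k\max\{1,k-1\}.
\]
The discount condition of \cite{dF} is $\rho>\lambda(m)$. Its uniqueness class $\mathcal S$ is defined like $\mathcal S_\mu$, with $\lambda(k)<\rho$ in place of $\mu k<\rho$. (The condition on $k$ is written there in two cases, $\rho\le\lambda(2)$ and $\rho>\lambda(2)$. In both it is equivalent to $\lambda(k)<\rho$.) Letting $|x|\to\infty$ shows that $C_*\ge\mu$, so $\lambda(k)\ge\mu k$. Hence $\rho>\lambda(m)$ implies Assumption \ref{hp:discount}, and $\mathcal S\subset\mathcal S_\mu$. The last sentence of the next theorem is \cite[Theorem 5.4]{dF}.

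\begin{theorem}\label{th:main}
Let Assumptions \ref{hp:state}, \ref{hp:cost} and \ref{hp:discount} hold. Then $V$ belongs to $\mathcal S_\mu$ and is a viscosity solution of \eqref{eq:HJB}. Moreover:
\begin{enumerate}[(i)]
\item every viscosity supersolution $v\in\mathcal S_\mu$ satisfies $v\ge V$;
\item every viscosity subsolution $v\in\mathcal S_\mu$ satisfies $v\le V$.
\end{enumerate}
In particular, if $\rho>\lambda(m)$, then $V$ belongs to $\mathcal S$ and is the only viscosity solution of \eqref{eq:HJB} in $\mathcal S$.
\end{theorem}

\begin{proof}
By Propositions \ref{prop:cont} and \ref{prop:exist}, it suffices to prove (i) and (ii). Let $k<\rho/\mu$ be a growth exponent of $v$, and define $\chi$ with $\max\{k,m\}<\kappa<\rho/\mu$.

(i) For $\delta>0$ the function $w=v+\delta\chi$ is bounded below. Apply Proposition \ref{prop:key} with the constant function $G=\inf w$, and let $T\to\infty$. By \eqref{eq:mom}, the cost after time $T$ tends to $0$ uniformly in $u$. So $v+\delta\chi\ge V$. Let $\delta\to0$.

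(ii) Fix $\alpha\in U$. By \eqref{eq:sub} and \eqref{eq:super}, $-v$ is a supersolution for the problem with control set $\{\alpha\}$ and cost $-l$. This problem satisfies the same assumptions. Put $w=-v+\delta\chi$ and
\[
G_j(x)=\min\Big\{j,\ \inf_{y\in X}\big[w(y)+j|P_j(x-y)|\big]\Big\}.
\]
Each $G_j$ is bounded and Lipschitz, $G_j=G_j\circ P_j$, and $G_j\le G_{j+1}\le w$.

We claim that $G_j\uparrow w$. Let $b>\sup_jG_j(x)$. For large $j$ there is $y_j$ with $w(y_j)+j|P_j(x-y_j)|\le b$. Since $w$ is bounded below and tends to $+\infty$ at infinity, $(y_j)$ is bounded and $P_j(x-y_j)\to0$. Thus $y_j\rightharpoonup x$, and lower semicontinuity gives $w(x)\le b$. This proves the claim.

Apply Proposition \ref{prop:key} to $-v$ and $G_j$. There is now only one control, so there is no infimum. Letting $j\to\infty$, by monotone convergence, and then $\delta\to0$, we obtain
\[
v(x)\le\E\Big[\int_0^Te^{-\rho s}\,l(\pi Y^{x,\alpha}(s),\alpha)\,ds+e^{-\rho T}v(Y^{x,\alpha}(T))\Big]
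\]
for all $x$, $\alpha$ and $T$. Now let $u$ be a simple control. Use this inequality on each interval of constancy of $u$ in $[0,T]$, conditionally on the past, and add up. The result is the same inequality with $u$ in place of $\alpha$. By \eqref{eq:mom} and $\mu k<\rho$, its last term tends to $0$ as $T\to\infty$. So $v(x)\le J(x;u)$, and Lemma \ref{lem:simple} gives $v\le V$.
\end{proof}

\begin{remark}
The identity \eqref{eq:reduction} relies on the fact that $f$ and $\sigma$ do not depend on the state, which is the setting of \cite[Theorem 5.4]{dF}. The argument does not cover the nonlinear state equations treated in \cite{dFFS} or \cite[Chapter 3]{FGS}. It needs no nondegeneracy, so it includes the case $\sigma_0=0$.
\end{remark}

\section{Applications}\label{sec:appl}

The two models of \cite[Section 6]{dF} have $n=1$, $U=[0,\bar u]$ and a cost satisfying Assumption \ref{hp:cost}. In the advertising model $b_0$ and $\sigma_0$ are affine in the control. Theorem \ref{th:main} applies as soon as
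\[
\rho>m\mu_0=m\max\{|a_0|+1,\tfrac12|a_1|_{L^2}^2\},
\]
with any $\mu\in(\mu_0,\rho/m)$. In the investment model with time-to-build, $a_0=0$ and $a_1=0$, so the condition is $\rho>m$. Unlike $\lambda(m)$, these thresholds do not depend on the spending cap $\bar u$, on the kernel $p_1$ or on the size of the noise.

\end{document}
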